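# Non linear estimation in anisotropic multiindex denoising: exact constants in the sparse zone and on its boundary

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function of $d$ variables, with smoothness $s_i$ in $L_{p_i}$ in the direction $i$, is observed in Gaussian white noise. In the sparse zone, the minimax $L_p$ risk over such a Nikolskii ball is known up to multiplicative constants. We find its exact asymptotics. The constant is the value of an extremal problem over finite families of functions, and it can exceed the usual optimal recovery constant by an arbitrarily large factor.

In probability, one estimator attains this constant without knowing the ball or $p$. For power losses we find the smallest constant that a rate-adaptive estimator can have, and we attain it on all the balls at once. We also obtain the exact asymptotics on the boundary of the sparse zone, when no $p_i$ equals $p$.

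*Key words and phrases:* nonparametric estimation, anisotropic Nikolskii classes, sparse zone, exact minimax constant, sharp adaptation, concentration-compactness

## 1 Introduction

The purpose of this paper is to replace the bounds of Kerkyacharian, Lepski and Picard [13] by asymptotic equalities. We observe
$$X_\varepsilon(dx)=f(x)\,dx+\varepsilon W(dx),\qquad x\in D=[0,1]^d,$$
where $f$ lies in an anisotropic Nikolskii ball, and we measure the error in $L_p(D)$. Throughout, $\ell=\log(1/\varepsilon)$.

The dense zone of parameters was studied in [12] and the sparse zone in [13]. The latter paper assumes $p_i\le p$ and $\sum_i1/(s_ip_i)<1$. It shows that the minimax value of $\mathbf E\|\tilde f-f\|_p^p$ lies between two multiples of $(\varepsilon\sqrt\ell)^{\gamma p}$, with $\gamma$ recalled below. On the boundary of the zone its bounds differ by a factor $\ell^d$. Lepski [16] then found the exponent of the rate for all Nikolskii balls, and built estimators that are rate-adaptive outside some borderline cases.

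These results concern orders of magnitude. Exact constants are classical for $L_2$ loss on ellipsoids (Pinsker [20]) and for the sup-norm on Hölder balls (Korostelev [14], Donoho [7], and Bertin [2] in the anisotropic case). For the sup-norm, adaptation can cost a constant factor (Lepski [15], Tsybakov [21]). The results closest to ours concern $\ell_p$ balls of normal means (Donoho and Johnstone [8], Zhang [22]). They do not transfer to functions, because wavelet coefficients describe the ball and the loss only up to constants.

We work in the sparse zone of [16], with finite integrability indices. It contains the zone of [13]. Our results are the following.

1. Inside the zone, the minimax risk has an exact constant. The least favourable functions consist of several bumps. The bumps share the smoothness budget, but each has its own budget of energy.
2. In probability, adaptation to the ball and to $p$ is free, even in the constant.
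3. For power losses, the best adaptive constant is obtained by adding one further budget of energy, shared by all the bumps.
4. On the boundary, if no $p_i$ equals $p$, the minimax risk is equivalent to a constant, which we identify, times $(\varepsilon\sqrt\ell)^{\gamma p}\,\ell$.

To our knowledge these constants for Nikolskii balls are new even for $d=1$. They are given by variational formulas and not in closed form. Boundary points at which some $p_i$ equals $p$ are the one case of Theorem 1 of [13] that we do not treat.

Several ingredients are borrowed. Thresholding in a tensor product basis comes from Neumann and von Sachs [19], and the use of neighbouring coefficients from Cai and Silverman [4]. The thresholds are calibrated by scale as in Dümbgen and Spokoiny [10] and, on the boundary, as in Delyon and Juditsky [6]. Bounding risks by interpolation inequalities goes back to Nemirovskii [18]; see also [1]. Our compactness argument follows the method of Lions [17], in the wavelet form of Jaffard [11]. The lower bounds use a change of measure in the manner of [15] and [3], and a prior spread over many scales as in [9].

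Section 2 defines the balls and the estimator, and ends with two theorems, an upper and a lower bound. Section 3 proves the upper bound, after collecting approximation properties and a compactness result. Section 4 gives a general lower bound for hidden bumps and deduces the second theorem from it.

## 2 Adaptive procedure and exact risk

### 2.1 Anisotropic Nikolskii balls

For $i=1,\dots,d$, fix $s_i>0$, $1\le p_i<\infty$, $M_i>0$ and an integer $l_i>s_i$. Let $\Delta^k_{i,u}$ be the difference of order $k$ and step $u$ in the direction $i$, and put $\Delta_{i,u}=\Delta_{i,u}^{l_i}$. Apart from the loss, norms are taken over $\mathbb R^d$.

**Definition 1.** Put $[f]_i=\sup_{u>0}u^{-s_i}\|\Delta_{i,u}f\|_{p_i}$. The ball $B$ consists of the $f\in L_2(\mathbb R^d)$ that vanish outside $D$ and satisfy $[f]_i\le M_i$ for all $i$.

Let $\tau(r)=1-\sum_i\frac1{s_i}\big(\frac1{p_i}-\frac1r\big)$ and $b=\frac12-\frac1p$. The quantities used in [13] are
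$$K=\tau(p),\qquad L=\tau(2),\qquad K_i=\tau(p_i),\qquad\delta=K-2b .$$
We always assume
$$2<p<\infty,\qquad\delta\le0,\qquad K>0,\qquad K_i>0\ \text{ for all }i.\tag{1}$$
The hypotheses of Theorem 1 of [13] imply (1). Condition (1) also allows $p_i>p$ and unbounded functions. Put
$$\gamma=\frac KL,\qquad\nu=\sum_i\frac1{Ls_i},\qquad\theta_i=\frac b{Ls_i},\qquad\alpha_i=\frac{p\theta_i}{p_i}.$$
A direct calculation gives
$$\sum_i\theta_i=b\nu=1-\gamma,\qquad\sum_i\alpha_i=1-\frac{p\delta}{2L}.\tag{2}$$
The risk will be normalized by
$$\varphi_\varepsilon=(2\nu\varepsilon^2\ell)^{\gamma/2}\prod_iM_i^{\theta_i}.$$

**Definition 2.** Let $\Gamma\ge0$. A finite family $g_1,\dots,g_m\in L_2(\mathbb R^d)$ is *$\Gamma$-admissible* if
$$\sum_k\big(\|g_k\|_2^2-1\big)_+\le\Gamma,\qquad\sum_k\|\Delta_{i,u}g_k\|_{p_i}^{p_i}\le u^{s_ip_i}\quad\text{for all }u>0\text{ and all }i.$$
Its *value* is $(\sum_k\|g_k\|_p^p)^{1/p}$. For $\delta<0$, $\mathsf C(\Gamma)$ denotes the supremum of the values of $\Gamma$-admissible families.

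From now on, "$\delta=0$" includes the assumption that $p_i\ne p$ for all $i$. In this case put
$$\omega_i=\frac{p-p_i}{(p-2)s_ip_i},\qquad S_i(g)=\frac1{|\omega_i|}\int_0^\infty\frac{\|\Delta_{i,u}g\|_{p_i}^{p_i}}{u^{s_ip_i}}\,\frac{du}u,$$
$$\mathsf G=\sup\{\|g\|_p:\ \|g\|_2\le1,\ S_i(g)\le1\text{ for all }i\},\qquad\mathsf c=\frac{4(1-\gamma)}{2+\gamma p}.$$

### 2.2 Construction of the estimator

#### 2.2.1 Basis

Fix an integer $l$. Take an orthonormal scaling function $\psi^0$ and wavelet $\psi^1$ of class $C^l$, supported in $[0,A]$, such that $\psi^1$ has $l$ vanishing moments [5]. Put $\psi_{0,k}=\psi^0(\cdot-k)$ and $\psi_{j,k}=2^{(j-1)/2}\psi^1(2^{j-1}\cdot-k)$ for $j\ge1$.

The tensor products $\psi_\lambda$, $\lambda=(j,k)\in\Lambda=\mathbb N^d\times\mathbb Z^d$, form an orthonormal basis of $L_2(\mathbb R^d)$. We call $j$ the *level* of $\lambda$. The function $\psi_\lambda$ is supported in the *box* $I_\lambda=\prod_i2^{-(j_i-1)_+}[k_i,k_i+A]$.

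For $y\in\mathbb R^d$ write $\bar y=\sum y_i$ and $|y|=\sum|y_i|$. Let $\Lambda_J$ be the set of indices of *total level* $\bar j=J$ whose box meets $D$. Each level has at most $C2^J$ such indices. The empirical coefficients are $Y_\lambda=\int_D\psi_\lambda\,dX_\varepsilon$.

#### 2.2.2 Neighbourhoods

In dimension one, join $(j,k)$ to $(j,k+1)$ and $(0,k)$ to $(1,k)$. For $j\ge1$, also join $(j,k)$ to $(j+1,2k)$ and $(j+1,2k+1)$. Let $\rho$ be the maximum over the $d$ coordinates of this graph distance. A ball of radius $R$ has at most $6^{dR}$ elements.

Let $d_\lambda(x)$ be the distance from $x$ to $I_\lambda$, each coordinate being measured in units of the corresponding side of $I_\lambda$. For $\lambda,\mu$ of levels $j,j'$ and any point $x$,
$$\rho(\lambda,\mu)\le R\ \Longrightarrow\ |j-j'|\le dR\ \text{ and }\ I_\mu\subset\{d_\lambda\le C2^R\},\tag{3}$$
$$\rho(\lambda,\mu)\le C\big(1+|j-j'|+d_\lambda(x)+d_\mu(x)\big).\tag{4}$$
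For (3), add up the displacements along a path. For (4), move in each coordinate to the coarser of the two levels and then along that level.

Take $R=\lceil\sqrt{\log\ell}\,\rceil$ and $\beta=\sqrt\ell/R$. For an array $\zeta$ and a set $U\subset\Lambda$, put
$$\|\zeta\|_U^2=\sum_{\mu:\ \rho(\mu,U)\le R}\zeta_\mu^2,\qquad\|\zeta\|_\lambda=\|\zeta\|_{\{\lambda\}}.$$

#### 2.2.3 Estimation procedure

Given thresholds $t_J\ge0$ and penalties $\pi_J\ge0$, put $t_J(m)=(mt_J^2+2\pi_J)^{1/2}$. An integer $J\le\ell^2$ is *open* if
$$\|Y\|_U>\varepsilon\big(t_J(\#U)+3\beta\big)\quad\text{for some }U\subset\Lambda_J\text{ with }1\le\#U\le R.$$
An index $\lambda\in\Lambda_J$ is *detected* if $J$ is open and $\|Y\|_\lambda>\varepsilon(t_J+3\beta)$. Let $\hat\Lambda$ be the set of detected indices. With $\rho(\mu,\emptyset)=\infty$, define
$$a_\mu=\min\{1,\rho(\mu,\hat\Lambda)/R\},\qquad f^*_\varepsilon=\sum_\mu(1-a_\mu)Y_\mu\psi_\mu .$$
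The weights $a_\mu$ are $1/R$-Lipschitz for $\rho$. All the main coefficients of one bump are therefore multiplied by nearly the same number, and the error keeps the shape of the bump.

We use three tunings:

- **(I)** $t_J^2=2J\log2$ and $\pi_J=0$.
- **(II)** $t_J^2=2J\log2$ and $\pi_J=q\log_+(\varepsilon^{1-\gamma_0}2^{bJ})$, for given $q\ge1$ and $\gamma_0\in(0,1]$.
- **(III)** $t_J^2=2p\log_+(\varepsilon^{1-\gamma}2^{J/2})$ and $\pi_J=0$.

### 2.3 Exact asymptotics over anisotropic balls

#### 2.3.1 Upper bounds

**Theorem 1.** *Assume (1) and $\max_il_i\le l-5$. The constants below are positive and finite, and the following hold as $\varepsilon\to0$.*

*(i) If $\delta<0$, then with tuning (I), for every $\eta>0$,*
$$\sup_{f\in B}\mathbf P_f\big\{\|f^*_\varepsilon-f\|_p>(1+\eta)\,\mathsf C(0)\,\varphi_\varepsilon\big\}\to0 .$$

*(ii) If $\delta<0$ and $\gamma\le\gamma_0$, then with tuning (II),*
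$$\sup_{f\in B}\mathbf E_f\|f^*_\varepsilon-f\|_p^q\le(1+o(1))\,\mathsf C(\Gamma)^q\varphi_\varepsilon^q,\qquad\Gamma=\frac{q(\gamma_0-\gamma)}\nu .$$

*(iii) If $\delta=0$, then with tuning (III),*
$$\sup_{f\in B}\mathbf E_f\|f^*_\varepsilon-f\|_p^p\le(1+o(1))\,\mathsf c\,\mathsf G^p\varphi_\varepsilon^p\,\ell .$$

We make three comments.

- Tuning (I) depends neither on the ball nor on the loss. Tuning (II) depends only on $(p,q,\gamma_0)$, and tuning (III) only on $(p,\gamma)$.
- Let $\mathsf C_1$ be the supremum defining $\mathsf C(0)$, restricted to $m=1$. This is the optimal recovery constant that one would expect by analogy with [7]. The scaling (5) below gives $\mathsf C_1(1+\Gamma)^{\gamma/2}\le\mathsf C(\Gamma)\le\mathsf C(0)(1+\Gamma)^{\gamma/2}$.
- One function is not enough in Definition 2. This is the content of the next lemma, proved at the end of Section 4.

**Lemma 1.** *Fix the $s_i,p_i,l_i$, and suppose that (1) holds with $\delta=0$ for $p=p_0$. Then $\mathsf C(0)/\mathsf C_1\to\infty$ as $p\downarrow p_0$.*

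#### 2.3.2 Lower bounds

**Theorem 2.** *Assume (1), and let $\tilde f_\varepsilon$ be any family of estimators.*

*(i) If $\delta<0$, then for every $\eta>0$,*
$$\sup_{f\in B}\mathbf P_f\big\{\|\tilde f_\varepsilon-f\|_p\ge(1-\eta)\,\mathsf C(0)\,\varphi_\varepsilon\big\}\to1 .$$

*(ii) If in addition $\mathbf E_0\|\tilde f_\varepsilon\|_p^q\le\varepsilon^{q\gamma_0+o(1)}$ with $\gamma_0\ge\gamma$, then the same holds with $\mathsf C(\Gamma)$ in place of $\mathsf C(0)$, where $\Gamma=q(\gamma_0-\gamma)/\nu$.*

*(iii) If $\delta=0$, then $\sup_{f\in B}\mathbf E_f\|\tilde f_\varepsilon-f\|_p^p\ge(1-o(1))\,\mathsf c\,\mathsf G^p\varphi_\varepsilon^p\,\ell$.*

**Remarks.**

1. Take $q=p$ and $\gamma_0=\gamma$. For the risk studied in [13], the two theorems give
$$\inf_{\tilde f}\sup_{f\in B}\mathbf E_f\|\tilde f-f\|_p^p\ \sim\ \begin{cases}\mathsf C(0)^p\,\varphi_\varepsilon^p,&\delta<0,\\ \mathsf c\,\mathsf G^p\,\varphi_\varepsilon^p\,\log(1/\varepsilon),&\delta=0.\end{cases}$$
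2. Fix $p$, $q$ and any collection of balls with $\delta<0$ covered by Theorem 1. Let $\gamma_0$ be the supremum of their exponents $\gamma$. Every ball contains $0$, so an estimator with risk $O(\varphi_\varepsilon^q)$ on each ball satisfies the hypothesis of Theorem 2(ii). Hence on every ball of the collection, tuning (II) has the smallest constant possible for a rate-adaptive estimator. $\diamond$

## 3 Proof of the upper bounds

Constants $C$ may depend on the ball, the loss, the tuning and the wavelets, but not on $f$ or $\varepsilon$. We take $\varepsilon$ small. We often use that $C^R=\ell^{o(1)}$, and that $\ell^{CR}e^{-c\beta^2}\to0$ for every $c>0$.

### 3.1 Scaling and approximation properties

#### 3.1.1 Scaling

Given $z>0$ and radii $M_i$, put
$$V=\prod_i(z/M_i)^{1/(Ls_i)},\qquad h_i=\big(zV^{1/p_i-1/2}/M_i\big)^{1/s_i},\qquad Tg(x)=zV^{-1/2}g\Big(\frac{x_1}{h_1},\dots,\frac{x_d}{h_d}\Big).$$
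Then $\prod h_i=V$, and $h_i$ is proportional to $z^{K_i/(Ls_i)}$. Moreover
$$\|Tg\|_2=z\|g\|_2,\qquad\|Tg\|_p=z^\gamma\prod_iM_i^{\theta_i}\,\|g\|_p,\qquad\frac{\|\Delta_{i,u}Tg\|_{p_i}}{u^{s_i}}=M_i\frac{\|\Delta_{i,u/h_i}g\|_{p_i}}{(u/h_i)^{s_i}}.\tag{5}$$

When $\delta=0$ we have $\sum\alpha_i=1$. Write a function $v\neq0$ as $Tg$, with $z=\|v\|_2$ and radii $S_i(v)^{1/p_i}$. The inequality between geometric and arithmetic means then gives
$$\|v\|_p^p\le\mathsf G^p\|v\|_2^{\gamma p}\sum_i\alpha_iS_i(v),\qquad v\in L_2 .\tag{6}$$

Unless stated otherwise, $z=\varepsilon\sqrt{2\nu\ell}$ and the $M_i$ are the radii of $B$. Then $T$ multiplies $L_p$ norms by $\varphi_\varepsilon$. Put $j_i^*=\log_2(1/h_i)$ and $J^*=\sum_ij^*_i$, so that $J^*\log2\sim\nu\ell$. We call $j^*$ the *reference level* and write $y=j-j^*$. For $f\in B$, put
$$g=T^{-1}f=\sum_\lambda c_\lambda\tilde\psi_\lambda,\qquad c_\lambda=\langle f,\psi_\lambda\rangle/z,\qquad\tilde\psi_\lambda(x)=V^{1/2}\psi_\lambda(h_1x_1,\dots,h_dx_d).$$
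Then $[g]_i\le1$. Boxes are dilated along with the basis, which leaves (3) and (4) unchanged.

#### 3.1.2 Size of the coefficients

The boxes of one level have bounded overlap. By Hölder's inequality, for $1\le r<\infty$,
$$\Big\|\sum_k\zeta_k\tilde\psi_{j,k}\Big\|_p^p\le C2^{pb\bar y}\sum_k|\zeta_k|^p,\qquad\Big(\sum_k|\langle F,\psi_{j,k}\rangle|^r\Big)^{1/r}\le C2^{\bar j(1/r-1/2)}\|F\|_r.\tag{7}$$
These bounds use only that $\psi^0$ and $\psi^1$ are bounded and compactly supported.

Put $w_i(y)=\bar y(1/p_i-1/2)-s_iy_i$. Then $\sum_i\theta_iw_i(y)=-b\bar y$. In particular the linear map $y\mapsto w(y)$ is invertible.

**Lemma 2.** *For $f\in B$ and all $i,j,k$,*
$$\sum_{k}|c_{j,k}|^{p_i}\le C2^{p_iw_i(y)},\qquad|c_{j,k}|\le C2^{-\bar y/\nu}.\tag{8}$$

*Proof.* Consider the Steklov operator
$$P_tF=F-(-1)^{l_i}\int_{[0,1]^{l_i}}\Delta_{i,t(v_1+\dots+v_{l_i})}F\,dv .$$
It is a linear combination of $l_i$-fold moving averages in the direction $i$, over the lengths $t,2t,\dots,l_it$. Each derivative $\partial_i$ turns one average into a difference quotient. Therefore
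$$\|F-P_tF\|_{p_i}\le Ct^{s_i}[F]_i,\qquad\|\partial_i^{l_i}P_tF\|_{p_i}\le Ct^{s_i-l_i}[F]_i.\tag{9}$$

If $j_i\ge1$, take $t=2^{-j_i}$ and apply (7) to $f-P_tf$. For $P_tf$, first integrate by parts $l_i$ times, using that $\psi^1$ is the derivative of order $l_i$ of a compactly supported function. If $j_i=0$, apply (7) to $f$, noting that $\|f\|_{p_i}\le\|\Delta_{i,1}f\|_{p_i}\le M_i$.

In both cases the $\ell_{p_i}$ norm of the coefficients of $f$ at level $j$ is at most $CM_i2^{w_i(j)}$. Since $M_i2^{w_i(j^*)}=z$, this is the first bound. The second is the geometric mean of the bounds $|c_{j,k}|\le C2^{w_i(y)}$, with weights $\theta_i/(b\nu)$. □

#### 3.1.3 Barycentering

If $\delta<0$, let $\mathcal L=\{j^*\}$. If $\delta=0$, let
$$\mathcal L=\{j^*-n\omega:\ 0\le n\le n^*\},\qquad n^*=2bJ^*.$$
In the second case one checks that $\bar\omega=1/(pb)$ and $p_iw_i(-\omega)=1$ for all $i$. The far end of $\mathcal L$ has total level $2bJ^*$, and its coordinates are equivalent to $\gamma\ell/(s_i\log2)$. So on the whole of $\mathcal L$ all coordinates are positive and of order $\ell$.

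Let $\operatorname{dist}(j)$ be the distance from $j$ to $\mathcal L$. The next lemma uses convex combinations of the directional bounds, as in Section 3.3.3 of [13].

**Lemma 3.** *Fix $r\in(p(1-\gamma),p)$. There is $\kappa>0$ such that, for $f\in B$ and all $j$,*
$$2^{pb\bar y}\sum_k(|c_{j,k}|\wedge1)^r\le C2^{-\kappa\operatorname{dist}(j)}.\tag{10}$$

*Proof.* Put $W=(p_iw_i(y))_i$. Suppose that $\alpha_i'\ge0$, $\sum\alpha'_i\ge1$ and $\sum\alpha_i'p_i\le r$. By Hölder's inequality and (8),
$$\sum_k(|c_{j,k}|\wedge1)^r\le\prod_i\Big(\sum_k|c_{j,k}|^{p_i}\Big)^{\alpha'_i}\le C2^{\alpha'\cdot W}.$$
We have $\alpha\cdot W=-pb\bar y$. By (2) we may take $\alpha'=\alpha+\eta$ for every small vector $\eta$, subject to $\bar\eta\ge0$ when $\delta=0$. The left side of (10) is then at most $C2^{\eta\cdot W}$.

If $\delta<0$, take $\eta$ of a fixed small length in the direction of $-W$. This gives (10).

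If $\delta=0$, let $\Pi W$ be the Euclidean projection of $W$ on the half-line $\mathbb R_+(1,\dots,1)$, and take $\eta$ in the direction of $\Pi W-W$. Then $\bar\eta\ge0$ and $\eta\cdot\Pi W=0$. We obtain exponential decay in the distance from $j$ to the half-line $j^*-\mathbb R_+\omega$. Also, at most $C2^{\bar j}$ coefficients of level $j$ are nonzero, so the left side of (10) is at most $C2^{p(\bar j-2bJ^*)/2}$. The smaller of these two bounds gives (10). □

#### 3.1.4 Summation over the levels

Put $r'=(r+p)/2$ and $\Theta(t)=|t|^{r'}+|t|^{2p}$. Let $\ell_0=1$ if $\delta<0$, and $\ell_0=\ell$ if $\delta=0$.

**Lemma 4.** *Let $\zeta$ be a random array such that, for all $j$,*
$$2^{pb\bar y}\,\mathbf E\sum_k\Theta(\zeta_{j,k})\le\eta\,2^{-\kappa\operatorname{dist}(j)/2}.\tag{11}$$
*Then for every random collection of disjoint sets $\mathcal N\subset\Lambda$,*
$$\mathbf E\sum_{\mathcal N}\Big\|\sum_{\lambda\in\mathcal N}\zeta_\lambda\tilde\psi_\lambda\Big\|_p^p\le C\eta\,\ell_0 .$$

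*Proof.* For $\delta<0$, use (7) and Minkowski's inequality over the levels.

Let $\delta=0$. For each integer $J$, choose $j(J)\in\mathbb Z^d$ of total level $J$, at bounded distance from the line containing $\mathcal L$. Every level is uniquely of the form $j=j(J)+o$ with $\bar o=0$. Both $|o|$ and the distance from $J$ to $[2bJ^*,J^*]$ are at most $C(1+\operatorname{dist}(j))$.

Fix $o$, $\mathcal N$ and a point $x$. Let $X_J$ be the sum of $|\zeta_\lambda|$ over the boundedly many $\lambda\in\mathcal N$ of level $j(J)+o$ whose box contains $x$. Put $u_J=2^{(J-J^*)/2}$ and $S^p=\sum_Ju_J^p\Theta(X_J)$. Then
$$u_JX_J\le S\min\big\{(S/u_J)^{p/r'-1},\ (u_J/S)^{1/2}\big\},$$
so $(\sum_Ju_JX_J)^p\le CS^p$. Integrate in $x$, sum over $\mathcal N$ and use (11). The levels with offset $o$ contribute at most $C\eta\ell2^{-c|o|}$, for some $c>0$. Minkowski's inequality over $o$ finishes the proof. □

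We record a consequence of (10). If $|\zeta_\lambda|\le C(|c_\lambda|\wedge1)$ for all $\lambda$, then (11) holds with $\eta=C$. If moreover $|\zeta_\lambda|\le1/H$ whenever $\operatorname{dist}(j)\le H$, then it holds with
$$\eta=\eta_H:=C\big(2^{-\kappa H/2}+H^{r-r'}\big),\tag{12}$$
which tends to $0$ as $H\to\infty$.

### 3.2 A compactness result

#### 3.2.1 Test functions

Let $\mathcal T=\{\partial_1^l\cdots\partial_d^l\Phi:\ \Phi\in C_c^\infty(\mathbb R^d)\}$. This space is invariant under translations.

**Lemma 5.** *Let $F\in L_2$ and $1\le t<\infty$, and let $t'$ be the conjugate exponent. Then $\|F\|_t=\sup\{\langle F,\phi\rangle:\ \phi\in\mathcal T,\ \|\phi\|_{t'}\le1\}$. In particular $\mathcal T$ is dense in $L_2$.*

*Proof.* Suppose that the supremum $S$ is finite. By the Hahn–Banach and Riesz theorems, $F$ agrees on $\mathcal T$ with some $F'$ of norm at most $S$. Here $F'\in L_t$ if $t>1$, and $F'$ is a finite measure if $t=1$.

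For $\Phi\in C_c^\infty$, the function $(F-F')*\Phi$ vanishes at infinity together with all its derivatives, and it is annihilated by $\partial_1^l\cdots\partial_d^l$. A smooth function that vanishes at infinity and has one partial derivative equal to zero is itself zero. Removing the derivatives one at a time gives $(F-F')*\Phi=0$. Hence $F=F'$. □

For $\phi\in\mathcal T$ and any $x$,
$$|\langle\tilde\psi_{j,k},\phi(\cdot-x)\rangle|\le C_\phi2^{-l|y|},\tag{13}$$
and at most $C_\phi2^{|y|}$ boxes of level $j$ meet the support of $\phi(\cdot-x)$. To prove (13), integrate by parts $l$ times in each variable and use the Cauchy–Schwarz inequality. If $y_i\le0$, move the derivatives from $\phi$ to the basis function. If $y_i>0$, then $j_i\ge1$, and we move them from the wavelet to $\phi$.

#### 3.2.2 Limits of finitely many bumps

Call an index $\lambda$ of level $j$ *tempered* if $|c_\mu|\le R^{d+1}2^{(l_1+3)|j'-j|}$ for every $\mu$, of any level $j'$, whose box meets $\{d_\lambda\le R\}$.

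The next statement is deterministic. All its objects vary along a sequence on which $R\to\infty$, and "bounded" means bounded along this sequence. The reference level may be any point of $[0,\infty)^d$.

**Proposition 1.** *Let $g=\sum c_\lambda\tilde\psi_\lambda\in L_2$, and let $a:\Lambda\to[0,1]$ be $1/R$-Lipschitz. Let $\mathcal P$ be a set of boundedly many tempered indices, on which $|y|$ and $\|c\|_\lambda$ are bounded. Let $\mathcal N$ be disjoint from $\mathcal P$, with $\sum_{\mathcal N}c_\lambda^2$ bounded. Suppose that $\mathcal P\cup\mathcal N$ eventually contains each neighbourhood of $\mathcal P$ of fixed radius. Put*
$$e=\sum_{\mathcal P}a_\lambda c_\lambda\tilde\psi_\lambda,\qquad e^+=\sum_{\mathcal N}a_\lambda c_\lambda\tilde\psi_\lambda .$$
*Then, along a subsequence, there are $\lambda_1,\dots,\lambda_m\in\mathcal P$ with mutual distances tending to infinity, and fixed $v_1,\dots,v_m\in L_2$, with the following properties.*

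*(a) $\limsup(\|e\|_p-\|e^+\|_p)\le(\sum_k\|v_k\|_p^p)^{1/p}$.*

*(b) If $\mathcal K\subset\{1,\dots,m\}$ and $\rho(\lambda_k,U)$ is bounded for $k\in\mathcal K$, then $\sum_{k\in\mathcal K}\|v_k\|_2^2\le\liminf\|c\|_U^2$.*

*(c) Suppose that $\Omega\subset\mathbb R^d$ eventually contains $\{d_{\lambda_k}\le t\}$ for every $k$ and every fixed $t$. Then for all $i$ and $u$,*
$$\sum_k\|\Delta_{i,u}v_k\|_{p_i}^{p_i}\le\liminf\int_\Omega|\Delta_{i,u}g|^{p_i}.$$

*Proof.* Along a subsequence, $\mathcal P$ splits into clusters $\mathcal P_1,\dots,\mathcal P_m$ of bounded diameter whose mutual distances tend to infinity. Choose $\lambda_k\in\mathcal P_k$ and a point $x_k$ in its box. By (4), $|x_k-x_{k'}|\to\infty$ for $k\neq k'$. Along a further subsequence:

- $a_{\lambda_k}$ converges to some $a_k\in[0,1]$;
- $\sum_{\rho(\mu,\lambda_k)\le R}c_\mu\tilde\psi_\mu(\cdot+x_k)$ converges weakly in $L_2$ to some $v_k$;
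- $\sum_{\mu\in\mathcal P_k}a_\mu c_\mu\tilde\psi_\mu(\cdot+x_k)$ converges uniformly to some $e_k$, with supports in a fixed cube, by the Arzelà–Ascoli theorem.

In particular $\|e\|_p^p\to\sum_k\|e_k\|_p^p$.

Let $\phi\in\mathcal T$. By (4), an index $\mu$ whose box meets the support of $\phi(\cdot-x_k)$ satisfies
$$\rho(\mu,\lambda_k)\le C_\phi(1+|y|).\tag{14}$$
Suppose that an array $\zeta$ is bounded in $\ell_2$ and tends to $0$ on each neighbourhood of $\lambda_k$ of fixed radius. By (13), (14) and the density of $\mathcal T$, the function $\sum\zeta_\mu\tilde\psi_\mu(\cdot+x_k)$ tends weakly to $0$.

This has two consequences. First, $e^+(\cdot+x_k)$ tends weakly to $a_kv_k-e_k$. Second, in (b), where we may assume $\|c\|_U$ bounded, $\sum_{\rho(\mu,U)\le R}c_\mu\tilde\psi_\mu(\cdot+x_k)$ tends weakly to $v_k$ for $k\in\mathcal K$.

Apply the weak lower semicontinuity of norms on large cubes around the $x_k$, which are eventually disjoint. This gives (b). It also gives $\sum_k\|a_kv_k-e_k\|_p^p\le\liminf\|e^+\|_p^p$, and (a) follows by Minkowski's inequality.

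For (c), we claim that $\langle g(\cdot+x_k),\phi\rangle\to\langle v_k,\phi\rangle$ for $\phi\in\mathcal T$. By (13), (14) and temperedness, the indices with $\rho(\mu,\lambda_k)>R$ contribute at most
$$C_\phi R^{d+1}\sum_{j:\ |y|\ge R/C_\phi-1}2^{(l_1+4-l)|y|},$$
which tends to $0$. This proves the claim. The adjoint of $\Delta_{i,u}$ preserves $\mathcal T$. So for $\phi_k\in\mathcal T$ with $\|\phi_k\|_{p_i'}\le1$,
$$|\langle\Delta_{i,u}v_k,\phi_k\rangle|^{p_i}\le\liminf\int_{x_k+\operatorname{supp}\phi_k}|\Delta_{i,u}g|^{p_i}.$$
The domains of integration are eventually disjoint and contained in $\Omega$. Sum over $k$ and apply Lemma 5. □

### 3.3 Proof of Theorem 1

Put $\sigma=\varepsilon/z=(2\nu\ell)^{-1/2}$ and $\xi_\lambda=\int_D\psi_\lambda\,dW$, so that $Y=z(c+\sigma\xi)$. Note that $\sigma\beta$ is a constant multiple of $1/R$. We have
$$\varphi_\varepsilon^{-1}\|f^*_\varepsilon-f\|_p\le\|\mathbf n\|_p+\|\mathbf b\|_p,\qquad\mathbf n=\sigma\sum(1-a_\lambda)\xi_\lambda\tilde\psi_\lambda,\qquad\mathbf b=\sum a_\lambda c_\lambda\tilde\psi_\lambda.$$

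The covariance of $\xi$ is at most the identity. If $\#U\le R$, then $\mathbf E\|\xi\|_U\le(R6^{dR})^{1/2}\le\beta$. Gaussian concentration gives
$$\mathbf P\{\|\xi\|_U>\beta+t\}\le e^{-t^2/2},\qquad t\ge0,\quad\#U\le R.\tag{15}$$

Let $\mathcal S=\{\lambda:\|c\|_\lambda>\sigma\beta\}$ and $\mathcal S^+=\{\mu:\rho(\mu,\mathcal S)\le R\}$. These sets are not random. Every element of $\mathcal S^+$ is within distance $2R$ of an index with $|c_\lambda|\ge C^{-R}$. By (3) and (10), the part $\mathcal S_j^+$ of level $j$ satisfies
$$2^{pb\bar y}\,\#\mathcal S_j^+\le C^R2^{-\kappa\operatorname{dist}(j)}.\tag{16}$$

#### 3.3.1 Bound for the noise term

We show that $\|\mathbf n\|_p\to0$ in probability in case (i), that $\mathbf E\|\mathbf n\|_p^q\to0$ in case (ii), and that $\mathbf E\|\mathbf n\|_p^p=o(\ell)$ in case (iii). Write $\mathbf n=\mathbf n_1+\mathbf n_2$, where $\mathbf n_1$ is the sum over $\mathcal S^+$.

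If $\delta<0$, then by (7) and (16), for every $q\ge1$,
$$(\mathbf E\|\mathbf n_1\|_p^q)^{1/q}\le C\sigma\sum_j2^{b\bar y}(\#\mathcal S_j^+)^{1/p}\le C^R\sigma\to0 .$$
If $\delta=0$, Lemma 4 applies to $\mathbf n_1$ with $\eta=C^R\sigma^{r'}\to0$.

Every index that contributes to $\mathbf n_2$ is within distance $R$ of a detected $\lambda\notin\mathcal S$. For such a $\lambda\in\Lambda_J$, the variable
$$Z_\lambda=\|\xi\|_\lambda\,\mathbf 1\{\|\xi\|_\lambda>t_J+2\beta\}$$
equals $\|\xi\|_\lambda$ and is nonzero.

*Case (iii).* Only $\ell^C$ levels occur, and (15) gives $\mathbf EZ_\lambda^p\le\ell^Ce^{-t_J^2/2-\beta^2/2}$. By (7),
$$\varphi_\varepsilon^p\,\mathbf E\|\mathbf n_2\|_p^p\le\ell^C\sum_{J\le\ell^2}\varepsilon^p2^{pJ/2}e^{-t_J^2/2-\beta^2/2}\le\ell^C\varepsilon^{\gamma p}e^{-\beta^2/2}=o(\varphi_\varepsilon^p).$$

*Case (i).* Let $\mathcal A$ be the event that some $Z_\lambda$ is nonzero. By (15), $\mathbf P(\mathcal A)\le\ell^Ce^{-\beta^2/2}\le e^{-\beta^2/4}$. Outside $\mathcal A$ we have $\mathbf n_2=0$.

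*Case (ii).* The bound on $\mathbf P(\mathcal A)$ still holds, and
$$\varphi_\varepsilon\|\mathbf n_2\|_p\le C^R\sum_{J\le\ell^2}\varepsilon2^{bJ}\,\mathbf 1\{J\text{ is open}\}\sum_{\lambda\in\Lambda_J}Z_\lambda.\tag{17}$$
By (3), $\Lambda_J$ splits into at most $\ell^C$ classes, each contained in one level, within which the $Z_\lambda$ are independent. By (15),
$$\mathbf Ee^{Z_\lambda}-1\le Ce^{t_J+2\beta-(t_J+\beta)^2/2}=o(2^{-J}).$$
So the sum $\Sigma$ over one class satisfies $\mathbf Ee^\Sigma\le2$. If an event $\mathcal A'$ has probability at most $e^{-t}$, splitting at $\Sigma=t$ gives
$$\mathbf E\,\Sigma^q\mathbf 1_{\mathcal A'}\le C(1+t)^qe^{-t}.\tag{18}$$

For $J\le J^*+\log\ell$ we have $\varepsilon2^{bJ}\le\ell^C\varphi_\varepsilon$. By (18) with $\mathcal A'=\mathcal A$, these terms of (17) have $L_q(\mathbf P)$ norm $o(\varphi_\varepsilon)$.

For $J>J^*+\log\ell$, (8) gives $\|c\|_U\le C^R2^{-(\log\ell)/\nu}\le\sigma\beta$ for all $U\subset\Lambda_J$ with $\#U\le R$. Hence
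$$\mathbf P\{J\text{ is open}\}\le\sum_{m=1}^R(\#\Lambda_J)^me^{-t_J(m)^2/2-\beta^2/2}\le e^{-\pi_J-\beta^2/4}.$$
We also have $\varepsilon2^{bJ}e^{-\pi_J/q}\le\varepsilon^{\gamma_0}$. By (18), these terms have $L_q(\mathbf P)$ norm at most $\ell^C\varepsilon^{\gamma_0}e^{-\beta^2/(4q)}=o(\varphi_\varepsilon)$.

#### 3.3.2 Bound for the bias when $\delta<0$

We begin with two facts valid for all three tunings. If $a_\lambda c_\lambda\neq0$ and $J=\bar j\le2J^*$, then $\lambda$ belongs to $\Lambda_J$ and is not detected. Considering $U=\{\lambda\}$, we get
$$\|c\|_\lambda\le\sigma\big(t_J(1)+3\beta+\|\xi\|_\lambda\big)\le C+\sigma\|\xi\|_\lambda.\tag{19}$$
If $\bar j>2J^*$, then $|c_\lambda|\le C$ by (8). We also put $\mathcal M=\{\lambda\in\mathcal S:\|\xi\|_\lambda>2\beta\}$.

Now let $\delta<0$. In case (i), set $\Gamma=0$ and $q=1$. Let $j^\circ=(\lceil j_i^*\rceil)_i$, with total level $J^\circ$. Consider two events:

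- $\mathcal E_1$: $\|\xi\|_\lambda\le C_1\sqrt\ell$ for all $\lambda\in\Lambda_J$ with $J\le2J^*$;
- $\mathcal E_2$: $\mathcal M$ contains no index of level $j^\circ$.

By (15), $\mathbf P(\mathcal E_1^c)\le\varepsilon^{q+1}$ if $C_1$ is large. By (15) and (16), $\mathbf P(\mathcal E_2^c)\le C^Re^{-\beta^2/2}\to0$.

On $\mathcal E_1$ we have $|a_\lambda c_\lambda|\le C(|c_\lambda|\wedge1)$, so $\|\mathbf b\|_p\le C$ by Lemma 4, applied to a fixed outcome. For every outcome, (8) gives $|c_\lambda|\le C/z$, and so $\|\mathbf b\|_p\le C/z$. It is therefore enough to prove
$$\limsup\|\mathbf b\|_p\le\mathsf C(\Gamma)\tag{20}$$
along every sequence of values $\varepsilon\to0$, functions $f\in B$ and outcomes in $\mathcal E_1\cap\mathcal E_2$. We may assume that $\|\mathbf b\|_p$ converges.

Fix $m$, and let $U\subset\Lambda_{J^\circ}$ consist of $m$ undetected indices of level $j^\circ$. If $J^\circ$ is not open, then $\|Y\|_U\le\varepsilon(t_{J^\circ}(m)+3\beta)$. If it is open, then $\|Y\|_U\le\sqrt m\,\varepsilon(t_{J^\circ}+3\beta)$. On $\mathcal E_2$ we obtain in both cases
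$$\|c\|_U\le\|c\|_{U\cap\mathcal S}+m\sigma\beta\le\sigma\big(t_{J^\circ}(m)+6m\beta\big)=\sqrt{m+\Gamma}+o(1).\tag{21}$$
The last step uses $J^\circ\log2\sim\nu\ell$ and $\pi_{J^\circ}/(\nu\ell)\to\Gamma$.

Fix $H$, and let $\mathcal P=\{\lambda:\ \operatorname{dist}(j)\le H,\ |a_\lambda c_\lambda|>1/H\}$. This set has boundedly many elements by (10). They are tempered by (8), and $\|c\|_\lambda$ is bounded on $\mathcal P$ by (19). By Lemma 4 and (12), every partial sum of $\mathbf b$ over indices outside $\mathcal P$ has norm at most $C\eta_H^{1/p}$.

Apply Proposition 1 with $\mathcal N=\{\mu:0<\rho(\mu,\mathcal P)\le R\}$. Part (a) gives
$$\lim\|\mathbf b\|_p\le\Big(\sum_k\|v_k\|_p^p\Big)^{1/p}+C\eta_H^{1/p}.$$
It remains to check that $(v_k)$ is $\Gamma$-admissible. The smoothness condition follows from (c), since $[g]_i\le1$.

The original box of $\lambda_k$ meets $D$, because $c_{\lambda_k}\ne0$. Choose $\lambda_k^\circ$ of level $j^\circ$ whose box contains a point of this intersection. By (4), $\rho(\lambda_k,\lambda_k^\circ)$ is bounded. Since $a_{\lambda_k}\ge1/(CH)$ and $a$ is $1/R$-Lipschitz, $\lambda_k^\circ$ is eventually undetected.

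Now (b) and (21) give $\sum_{k\in\mathcal K}\|v_k\|_2^2\le\#\mathcal K+\Gamma$ for every $\mathcal K$. The choice $\mathcal K=\{k:\|v_k\|_2>1\}$ gives the energy condition. Letting $H\to\infty$ proves (20).

#### 3.3.3 Bound for the bias when $\delta=0$

Fix $H$. The terms $o(\cdot)$ below are deterministic and uniform in $f$, for this fixed $H$. Since $\bar\omega$ and all the $\omega_i$ are nonzero, two levels in the tube $\{\operatorname{dist}(j)\le H\}$ satisfy
$$|j-j'|\le C_H(1+|\bar j-\bar j'|),\qquad|j-j'|\le C_H(1+|j_i-j_i'|)\ \text{ for each }i.\tag{22}$$
Let $\mathcal Q$ be the set of tempered $\lambda\notin\mathcal M$ with $\operatorname{dist}(j)\le H$ and $|a_\lambda c_\lambda|>1/H$.

**Step 1: the indices outside $\mathcal Q$.** We claim that the array $a_\lambda c_\lambda\mathbf 1\{\lambda\notin\mathcal Q\}$ satisfies (11) with $\eta=\eta_H+o(1)$.

By (15), (16), (19) and the Cauchy–Schwarz inequality, the indices in $\mathcal M$ contribute at most $C^Re^{-\beta^2/4}$ to $\eta$. Outside $\mathcal M$ we have $|a_\lambda c_\lambda|\le C(|c_\lambda|\wedge1)$. In view of (12), it remains to count the indices of a level $j$ in the tube that are not tempered.

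We have $|w_1(o)|\le(l_1+1)|o|$. By (8), at most $C2^{p_1w_1(y)}R^{-d-1}2^{-2|o|}$ indices $\mu$ of level $j+o$ satisfy $|c_\mu|>R^{d+1}2^{(l_1+3)|o|}$. Each of them affects at most $CR^d2^{|o|}$ indices of level $j$. The count is thus at most $CR^{-1}2^{p_1w_1(y)}\le C_HR^{-1}2^{-pb\bar y}$, which proves the claim.

The same bounds show that the whole array $a_\lambda c_\lambda$ satisfies (11) with $\eta=C$. In particular $\mathbf E\|\mathbf b\|_p^p=O(\ell)$.

**Step 2: components.** Put $\mathfrak h(n)=(1-n/n^*)_+$. For $\lambda\in\mathcal Q$, (19) and the definition of $t_J$ give
$$\|c\|_\lambda^2\le\sigma^2(t_J+5\beta)^2=\mathfrak h(-pb\bar y)+o(1)\le2.\tag{23}$$
So a ball of radius $R$ centred in $\mathcal Q$ contains at most $2H^2$ elements of $\mathcal Q$.

Join two elements of $\mathcal Q$ when their distance is at most $2\sqrt R$. A connected set with $\lfloor2H^2\rfloor+1$ elements would lie in such a ball. Hence each component $\mathcal C$ has at most $2H^2$ elements.

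Let $e_{\mathcal C}$ be the part of $\mathbf b$ indexed by $\mathcal C$. Let $e^+_{\mathcal C}$ be the part indexed by $\mathcal N(\mathcal C)=\{\mu:0<\rho(\mu,\mathcal C)\le\sqrt R\}$. The sets $\mathcal N(\mathcal C)$ are disjoint and do not meet $\mathcal Q$. Let $n(\mathcal C)$ be the smallest value of $-pb\bar y$ on $\mathcal C$. By Step 1, Lemma 4 and (10),
$$\mathbf E\sum_{\mathcal C}\|e^+_{\mathcal C}\|_p^p\le C(\eta_H+o(1))\ell,\qquad\sum_{\mathcal C}2^{-n(\mathcal C)}\le\sum_{\lambda\in\mathcal Q}2^{pb\bar y}\le C_H\ell.\tag{24}$$

Fix a point $x$. Among the indices of $\mathcal Q$ whose box contains $x$, choose one, $\lambda$, with the largest $\bar y$, and let $\mathcal C$ be its component. There are at most $C_H$ such indices of each total level. By (4) and (22), those outside $\mathcal C$ have total level lower than that of $\lambda$ by at least $\sqrt R/C_H$.

Thus $|e_{\mathcal C}(x)|\le C_H2^{\bar y/2}$, while the other components add up to $o(1)2^{\bar y/2}$ at $x$. The box of $\lambda$ has volume at most $C2^{-\bar y}$. Integrating and using (24), we get
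$$\Big\|\sum_{\mathcal C}e_{\mathcal C}\Big\|_p^p\le\sum_{\mathcal C}\|e_{\mathcal C}\|_p^p+o(\ell).\tag{25}$$

**Step 3: a local inequality.** Let $\Omega_i(\mathcal C)$ be the set of pairs $(x,u)$ such that, for some $\lambda\in\mathcal C$,
$$d_\lambda(x)\le R^{1/4}\quad\text{and}\quad|y_i+\log_2u|\le R^{1/4}.$$
By (4) and (22), for each $i$ these sets are disjoint as $\mathcal C$ varies. Put
$$S_i(\mathcal C)=\frac1{|\omega_i|}\iint_{\Omega_i(\mathcal C)}\frac{|\Delta_{i,u}g(x)|^{p_i}}{u^{s_ip_i}}\,dx\,\frac{du}u .$$
We claim that, uniformly over all outcomes and components,
$$\|e_{\mathcal C}\|_p\le\|e_{\mathcal C}^+\|_p+\mathsf G\Big(\mathfrak h(n(\mathcal C))^{\gamma p/2}\sum_i\alpha_iS_i(\mathcal C)\Big)^{1/p}+o(1)\,2^{-n(\mathcal C)/p}.\tag{26}$$

Suppose that this fails along a sequence, with a fixed positive number in place of $o(1)$. Write $n=n(\mathcal C)$, and assume that $\mathfrak h(n)$ converges. Change the reference level to $j^*-n\omega$, keeping the coefficients $c_\lambda$. This dilation is an isometry of $L_2$. Since $pb\bar\omega=1=p_iw_i(-\omega)$, it multiplies both the $p$-th powers of $L_p$ norms and the $S_i(\mathcal C)$ by $2^n$. The factor $2^{-n/p}$ thus disappears from (26).

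All elements of $\mathcal C$ now have $\bar y\le0$. By (22), along a subsequence each of them has either bounded $y$ or $\bar y\to-\infty$. Those of the second kind contribute $o(1)$ to $\|e_{\mathcal C}\|_p$, by (7).

Apply Proposition 1 to the set $\mathcal P$ of elements of the first kind, with $\mathcal N=\mathcal N(\mathcal C)$. By (b) and (23), $\|v_k\|_2^2\le\lim\mathfrak h(n)$. By (c), applied to the section of $\Omega_i(\mathcal C)$ at each $u$, and by Fatou's lemma, $\sum_kS_i(v_k)\le\liminf S_i(\mathcal C)$. Now (a) and (6) give a contradiction. This proves (26).

**Step 4: summation.** On $\Omega_i(\mathcal C)$ we have $\log_2u=\omega_in(\mathcal C)+o(\ell)$. Also $-C_H\le n(\mathcal C)\le n^*+C_H$. Use the disjointness of these sets and $[g]_i\le1$, and substitute $u=2^{\omega_in}$. This gives
$$\sum_{\mathcal C}\mathfrak h(n(\mathcal C))^{\gamma p/2}S_i(\mathcal C)\le\log2\int_0^{n^*}\mathfrak h(n)^{\gamma p/2}\,dn+o(\ell)=(\mathsf c+o(1))\,\ell,$$
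because $n^*\log2\sim2(1-\gamma)\ell$.

Sum (26) over the components by Minkowski's inequality, recalling that $\sum\alpha_i=1$. Together with (24), (25) and Step 1, this yields
$$\big(\mathbf E\|\mathbf b\|_p^p/\ell\big)^{1/p}\le\mathsf c^{1/p}\mathsf G+C\eta_H^{1/p}+o(1).$$
Let $\varepsilon\to0$ and then $H\to\infty$.

The three bounds of Theorem 1 are proved. The constants are clearly positive, and their finiteness is checked in Section 4.3. □

## 4 Proof of the lower bounds

### 4.1 Two general results

#### 4.1.1 Lower bound for hidden bumps

**Proposition 2.** *Fix $\eta\in(0,1)$, $\Gamma\ge0$ and $E_1,\dots,E_m>0$ such that*
$$E_k+\sum_{k'\ne k}(E_{k'}-1)_+<1+\Gamma\quad\text{for every }k.\tag{27}$$
*Let $N=N_\varepsilon\to\infty$. For $k\le m$ and $t\le N$, let $\phi_{k,t}$ be bounded functions with disjoint supports in $D$. Suppose that for each $k$ they are translates of one another, with $\|\phi_{k,t}\|_2^2\sim2E_k\varepsilon^2\log N$.*

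*Let $f=\sum_k\phi_{k,\iota_k}$, where the $\iota_k$ are independent and uniform on $\{1,\dots,N\}$, and put $v=\|f\|_p$. If $\mathbf P_0\{\|\tilde f\|_p>\eta v/m\}\le N^{-\Gamma+o(1)}$, then under the joint law of $f$ and the data,*
$$\mathbf P\{\|\tilde f-f\|_p\ge(1-\eta)v\}\to1.$$

For $\Gamma=0$, every estimator satisfies the hypothesis.

*Proof.* We define lists $A_k$ that depend only on the data. If $\|\tilde f\|_p>2v$, they are empty. Otherwise, $A_k$ is the set of $t$ such that the $L_p$ norm of $\tilde f$ on the support of $\phi_{k,t}$ exceeds $\eta v/m$.

Then $\#A_k\le(2m/\eta)^p$, and so $\mathbf E_0\#A_k\le N^{-\Gamma+o(1)}$. If $\iota_k\notin A_k$ for every $k$, the loss is at least $(1-\eta)v$. It remains to show that $\mathbf P\{\iota_k\in A_k\}\to0$.

Let $\mathcal Z_{k,t}=d\mathbf P_{\phi_{k,t}}/d\mathbf P_0$. By orthogonality, the law of $(X_\varepsilon,\iota_k)$ has density
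$$\mathcal Z=\mathcal Z_{k,\iota_k}\prod_{k'\ne k}\frac1N\sum_t\mathcal Z_{k',t}$$
with respect to the product of $\mathbf P_0$ and the uniform law.

Under the joint law, given the positions, $\log\mathcal Z_{k',\iota_{k'}}=(E_{k'}+o_P(1))\log N$ for every $k'$. The other $\mathcal Z_{k',t}$ have mean $1$. So the average of index $k'$ is at most $N^{(E_{k'}-1)_++o_P(1)}$. By (27), there is $c>0$ such that $\mathcal Z\le N^{1+\Gamma-c}$ with probability tending to $1$. Hence
$$\mathbf P\{\iota_k\in A_k\}\le o(1)+N^{1+\Gamma-c}\,\frac{\mathbf E_0\#A_k}N\to0.\qquad□$$

#### 4.1.2 Reduction to compact supports

We use Marchaud's inequality, in the form recalled in Section 2.1 of [13]. For $F\in L_{p_i}$ and $1\le k<l_i$, it states that
$$\|\Delta^k_{i,u}F\|_{p_i}\le C\sum_{m\ge0}(m+1)^{l_i-k-1}2^{-km}\|\Delta_{i,2^mu}F\|_{p_i}.$$

**Lemma 6.** *The suprema defining $\mathsf C(\Gamma)$ and $\mathsf G$, finite or not, are unchanged if the functions are required to lie in $C_c^\infty$.*

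*Proof.* Convolution with a smooth, compactly supported probability density preserves the constraints. By Fatou's lemma, no $L_p$ norm is lost in the limit as the density concentrates. So we may assume that each function $g$ is smooth and bounded.

In both problems $[g]_i<\infty$. For $\mathsf G$, this follows from $S_i(g)<\infty$ by averaging over $t\in[u,2u]$ the identity
$$\Delta_{i,u}g=\sum_{k=1}^{l_i}(-1)^k\binom{l_i}k\big[\Delta_{i,kt}g(\cdot+ku\mathbf e_i)-\Delta_{i,u+kt}g\big],$$
where $\mathbf e_i$ is the $i$-th unit vector.

Let $G=Tg$, with unit radii and $z\to0$. Then $[G]_i=[g]_i$, and $G\to0$ in $L_{p_i}$ on bounded sets. For $p_i\le2$ this holds because $\|G\|_2\to0$. For $p_i>2$ it holds because $\|G\|_{p_i}=h_i^{s_i}\|g\|_{p_i}$ and $K_i>0$.

Fix $\chi\in C_c^\infty$ with $0\le\chi\le1$ and $\chi=1$ near $0$. We claim that for some $s'>s_i$, uniformly in $u>0$,
$$\|\Delta_{i,u}(\chi G)\|_{p_i}\le\|\Delta_{i,u}G\|_{p_i}+\min\{Cu^{s'},o(1)\}.\tag{28}$$
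The bound $o(1)$ holds because $\|\chi G\|_{p_i}\to0$. For the other bound we may take $u\le1$. By the Leibniz rule for differences, the excess is at most
$$C\sum_{k<l_i}u^{l_i-k}\|\Delta^k_{i,u}G\|_{L_{p_i}(Q)}$$
for a fixed cube $Q$. The term $k=0$ is $O(u^{l_i})$.

For $k\ge1$, write $G=P_1G+F$. The derivatives $\partial_i^kP_1G$ are bounded in $L_{p_i}$ on bounded sets, so $P_1G$ contributes $O(u^{l_i})$. By (9), and since $P_1$ is convolution with a finite measure, $\|F\|_{p_i}+[F]_i\le C$. Marchaud's inequality gives $\|\Delta_{i,u}^kF\|_{p_i}\le Cu^{s''}$ for every $s''<\min(s_i,k)$. Since $l_i-k+\min(s_i,k)>s_i$, (28) follows.

After division by $u^{s_i}$, the last term of (28) tends to $0$ both uniformly and in $L_{p_i}(du/u)$. By (5), the functions $T^{-1}(\chi Tg)=\chi(h_1x_1,\dots,h_dx_d)\,g$ therefore satisfy the constraints after division by a factor $1+o(1)$. They lie in $C_c^\infty$, and they converge to $g$ in $L_p$ because every $h_i\to0$. □

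### 4.2 Proof of Theorem 2

#### 4.2.1 The case $\delta<0$

Part (i) is the case $\Gamma=0$ of the following argument. Take a $\Gamma$-admissible family of nonzero functions in $C_c^\infty$, and multiply it by a number slightly smaller than $1$. Call the result $g_1,\dots,g_m$, and call its value $v_0$. The numbers $E_k=\|g_k\|_2^2$ satisfy (27).

Choose $u_0$ such that $2^{l_i}\sum_k\|g_k\|_{p_i}\le u_0^{s_i}$ for all $i$. Choose a cube $Q$ containing the supports of all the $g_k$, and of all the $\Delta_{i,u}g_k$ with $u\le u_0$. If the cubes $x_k+Q$ are disjoint, then
$$\Big[\sum_kg_k(\cdot-x_k)\Big]_i\le1 .$$
Indeed, for $u\le u_0$ the differences have disjoint supports, and for $u>u_0$ the choice of $u_0$ applies.

Since every $h_i\to0$, the box $\prod_i[0,1/h_i]$ contains $mN$ disjoint cubes $x_{k,t}+Q$, with $N$ of order $1/V$. Thus $\log N\sim\nu\ell$. Put $\phi_{k,t}=T\big(g_k(\cdot-x_{k,t})\big)$. By (5), all the functions $f$ of Proposition 2 belong to $B$, and
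$$\|\phi_{k,t}\|_2^2=2E_k\varepsilon^2\nu\ell,\qquad v=v_0\varphi_\varepsilon.$$

Under the hypothesis of part (ii), Markov's inequality gives
$$\mathbf P_0\{\|\tilde f_\varepsilon\|_p>\eta v/m\}\le\varepsilon^{q(\gamma_0-\gamma)+o(1)}=N^{-\Gamma+o(1)}.$$
So Proposition 2 applies. By Lemma 6, $v_0$ can be taken larger than any given number below $\mathsf C(\Gamma)$. This proves (i) and (ii).

#### 4.2.2 The case $\delta=0$

Take a nonzero $g\in C_c^\infty$ with $\|g\|_2<1$ and $S_i(g)<1$ for all $i$. Put
$$F_i(u)=u^{-s_ip_i}\times\begin{cases}\|\Delta_{i,u}g\|_{p_i}^{p_i},&u\le u_0,\\ (2^{l_i}\|g\|_{p_i})^{p_i},&u>u_0,\end{cases}$$
with $u_0$ so large that $\int_0^\infty F_i(u)\,du/u<|\omega_i|$ for all $i$. The function $t\mapsto F_i(e^t)$ is piecewise continuous and decays exponentially at $\pm\infty$. Choose the cube $Q$ as above.

**Construction.** Fix a small $\eta>0$, and let $n$ run through the multiples of $\eta$ in $[\eta n^*,(1-\eta)n^*]$. Let $T_n$ be the scaling with $z\sqrt{\mathfrak h(n)}$ in place of $z$ and with radii $M_i2^{-n/p_i}$. Its bandwidths are
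$$h_i(n)=h_i\,2^{n\omega_i}\,\mathfrak h(n)^{K_i/(2Ls_i)}.$$
They are all bounded by a fixed positive power of $\varepsilon$. By (5),
$$\|T_ng\|_2^2=2\varepsilon^2\nu\ell\,\mathfrak h(n)\|g\|_2^2,\qquad\|T_ng\|_p^p=\varphi_\varepsilon^p\,2^{-n}\,\mathfrak h(n)^{\gamma p/2}\|g\|_p^p .$$

Give each of the $O(\ell)$ values of $n$ its own cube in $D$, of side $\ell^{-2}$, these cubes being at least $\ell^{-2}$ apart. Fill the cube of $n$ with disjoint translates of $Q$ dilated by $h(n)$. Divide these translates into $m_n=\lfloor\eta2^n\log2\rfloor$ groups of equal size $N_n$, discarding any remainder. Since $1+\bar\omega=1/(2b)$, we have, uniformly in $n$,
$$\log N_n=\Big(J^*-\frac n{2b}\Big)\log2+O(\log\ell)\sim\nu\ell\,\mathfrak h(n).$$
In each group, independently, place one translate of $T_ng$ at a uniformly chosen position. Let $f$ be the sum of all these bumps.

**Membership in $B$.** For every $u>0$,
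$$\|\Delta_{i,u}f\|_{p_i}^{p_i}\le M_i^{p_i}u^{s_ip_i}\sum_n\eta\log2\;F_i\big(u/h_i(n)\big).\tag{29}$$
To see this, suppose first that $u\le u_0\max_nh_i(n)$. Then the differences belonging to distinct values of $n$ have disjoint supports. For a given $n$, the differences of the single bumps have disjoint supports if $u\le u_0h_i(n)$. Otherwise we apply $\|\Delta_{i,u}F\|_{p_i}\le2^{l_i}\|F\|_{p_i}$ to the sum of the bumps of index $n$. If $u>u_0\max_nh_i(n)$, we apply this last inequality to $f$ itself.

Consecutive values of $\log h_i(n)$ differ by $(1+o(1))\,\eta\,\omega_i\log2$. So the sum in (29) is part of a Riemann sum for $|\omega_i|^{-1}\int F_i\,du/u<1$. It is at most $1$, uniformly in $u$, if first $\eta$ and then $\varepsilon$ are small enough. Hence $f\in B$.

**The risk.** Fix one group, and condition on the bumps of the other groups, which can then be subtracted from the data. Apply Proposition 2 to the restriction of $\tilde f_\varepsilon$ to this group, with $m=1$, $\Gamma=0$ and $E_1=\|g\|_2^2$. The proposition holds along every sequence of groups and estimators, so its conclusion is uniform.

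The loss $\|\tilde f_\varepsilon-f\|_p^p$ is at least the sum of the losses on the groups. The Bayes risk is therefore at least
$$(1-o(1))(1-\eta)^p\sum_nm_n\|T_ng\|_p^p\ \sim\ (1-\eta)^p\|g\|_p^p\,\varphi_\varepsilon^p\;2(1-\gamma)\,\ell\int_\eta^{1-\eta}(1-t)^{\gamma p/2}\,dt .$$
Let $\eta\to0$, and let $\|g\|_p$ approach $\mathsf G$ by Lemma 6. This proves (iii). □

### 4.3 Properties of the constants

**Finiteness.** Section 4.2 proves the lower bounds with any finite number below $\mathsf C(0)$, or below $\mathsf G$, in place of the constant. Section 3.3 shows, without using the constants, that the loss of $f_\varepsilon^*$ is at most $C\varphi_\varepsilon$ with probability tending to one when $\delta<0$. It also shows that the risk is $O(\varphi_\varepsilon^p\ell)$ when $\delta=0$. Hence $\mathsf C(0)$ and $\mathsf G$ are finite, and so is $\mathsf C(\Gamma)\le(1+\Gamma)^{\gamma/2}\mathsf C(0)$.

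**Proof of Lemma 1.** For $p$ slightly larger than $p_0$, condition (1) holds with $\delta<0$. Admissibility does not depend on $p$. By Hölder's inequality between $L_2$ and $L_{\tilde p}$, for one fixed $\tilde p>p_0$ in this range, $\mathsf C_1$ stays bounded as $p\downarrow p_0$.

Take $g$, $F_i$ and $\omega$ as in Section 4.2.2, for $p=p_0$. For $n=1,\dots,n_0$, take $2^n$ copies of $Tg$, where $T$ has $z=1$ and radii $2^{-n/p_i}$. Each member of this family has $L_2$ norm below $1$. By (5), its smoothness sum in the direction $i$ is at most
$$u^{s_ip_i}\sum_nF_i(u2^{-n\omega_i})\le Cu^{s_ip_i},$$
with $C$ independent of $n_0$. Its value for $p=p_0$ is $n_0^{1/p_0}\|g\|_{p_0}$, and this value is continuous in $p$.

After division by a constant independent of $n_0$, the family is $0$-admissible. Thus $\liminf_{p\downarrow p_0}\mathsf C(0)\ge n_0^{1/p_0}/C$ for every $n_0$. □

## References

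[1] del Álamo, M., Li, H. and Munk, A. (2018). Frame-constrained total variation regularization for white noise regression. arXiv:1807.02038.

[2] Bertin, K. (2004). Asymptotically exact minimax estimation in sup-norm for anisotropic Hölder classes. *Bernoulli* **10**, 873–888.

[3] Brown, L.D. and Low, M.G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24**, 2524–2535.

[4] Cai, T.T. and Silverman, B.W. (2001). Incorporating information on neighbouring coefficients into wavelet estimation. *Sankhyā Ser. B* **63**, 127–148.

[5] Daubechies, I. (1992). *Ten Lectures on Wavelets.* SIAM, Philadelphia.

[6] Delyon, B. and Juditsky, A. (1996). On minimax wavelet estimators. *Appl. Comput. Harmon. Anal.* **3**, 215–228.

[7] Donoho, D.L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields* **99**, 145–170.

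[8] Donoho, D.L. and Johnstone, I.M. (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields* **99**, 277–303.

[9] Donoho, D.L., Johnstone, I.M., Kerkyacharian, G. and Picard, D. (1997). Universal near minimaxity of wavelet shrinkage. In *Festschrift for Lucien Le Cam*, Springer, 183–218.

[10] Dümbgen, L. and Spokoiny, V.G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* **29**, 124–152.

[11] Jaffard, S. (1999). Analysis of the lack of compactness in the critical Sobolev embeddings. *J. Funct. Anal.* **161**, 384–396.

[12] Kerkyacharian, G., Lepski, O. and Picard, D. (2001). Nonlinear estimation in anisotropic multi-index denoising. *Probab. Theory Related Fields* **121**, 137–170.

[13] Kerkyacharian, G., Lepski, O. and Picard, D. (2003). Non linear estimation in anisotropic multiindex denoising II. Preprint. Published version: *Theory Probab. Appl.* **52** (2008), 58–77.

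[14] Korostelev, A.P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.* **38**, 737–743.

[15] Lepski, O.V. (1992). On problems of adaptive estimation in white Gaussian noise. *Advances in Soviet Math.* **12**, 87–106.

[16] Lepski, O. (2015). Adaptive estimation over anisotropic functional classes via oracle approach. *Ann. Statist.* **43**, 1178–1242. arXiv:1405.4504.

[17] Lions, P.-L. (1984). The concentration-compactness principle in the calculus of variations. The locally compact case, part 1. *Ann. Inst. H. Poincaré Anal. Non Linéaire* **1**, 109–145.

[18] Nemirovskii, A.S. (1985). Nonparametric estimation of smooth regression functions. *Izv. Akad. Nauk SSSR Tekhn. Kibernet.* **3**, 50–60.

[19] Neumann, M.H. and von Sachs, R. (1997). Wavelet thresholding in anisotropic function classes and application to adaptive estimation of evolutionary spectra. *Ann. Statist.* **25**, 38–76.

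[20] Pinsker, M.S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* **16**, 120–133.

[21] Tsybakov, A.B. (1998). Pointwise and sup-norm sharp adaptive estimation of functions on the Sobolev classes. *Ann. Statist.* **26**, 2420–2469.

[22] Zhang, C.-H. (2012). Minimax $\ell_q$ risk in $\ell_p$ balls. *IMS Collections* **8**, 78–89.
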